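# A Randomized Algorithm with $O(n^{5/2-\delta}L)$ Arithmetic Operations for Computing Bounds in Quadratic Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kamath and Karmarkar bound the minimum of $x^TQx$ over $\{-1,1\}^n$ by minimizing the trace of a positive semidefinite matrix with prescribed off-diagonal entries. Their method takes $O(n^{3.38}L)$ arithmetic operations on an input of $L$ bits, and later work lowers the exponent to $2.75$. We show that, for an absolute constant $\delta>0$, a randomized algorithm computes the bound to precision $\epsilon$ in an expected $O(n^{5/2-\delta}\ln(2+\|Q\|_F/\epsilon))$ operations of exact real arithmetic. This is less than the cost of reading a dense $Q$ once in every iteration of a short-step interior point method. The proof uses recent bounds for rectangular matrix multiplication. The constant $\delta$ is small, and we do not compute it.

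**Keywords:** Bounds, complexity, Max-Cut relaxation, semidefinite programming, interior point methods.

## 1 Outline

Section 2 states the problem and the result. Section 3 constructs a barrier and describes an algorithm that assumes a subroutine for taking long steps. Section 4 counts the calls to this subroutine. Section 5 implements the subroutine and completes the proof. Section 6 concludes.

## 2 Introduction

Let $Q\ne0$ be a real symmetric $n\times n$ matrix, and let
$$f_{min}=\min\{x^TQx : x\in\{-1,1\}^n\}.\tag{1}$$
Put $M(z)=Q-\mathrm{Diag}(z)$ and $e=(1,\dots,1)$. If $M(z)\succeq0$, then $e^Tz\le f_{min}$. The best such bound is $\mathrm{tr}\,Q-v^*$, where
$$v^*=\min\{\mathrm{tr}\,M(z): M(z)\succeq0\}.\tag{2}$$
Problem (2) is the dual of the Max-Cut semidefinite relaxation.

Kamath and Karmarkar [9] solve (2) in $O(nL)$ iterations of two matrix inversions each. Path-following methods [2, 6, 15] need only $O(\sqrt nL)$ iterations of the same cost. With the matrix multiplication exponent $\omega\le9/4$ [16], this gives $n^{11/4+o(1)}L$ operations, the best published bound for (2) that we know. The general solvers of [8, 17] have exponent $3.5$ with $n$ constraints, and the solver of Song and Zhang for sparse constraints [18] has exponent $313/108$. First-order methods such as [3, 10] depend polynomially on $1/\epsilon$.

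A method that takes $\sqrt n$ steps and multiplies a dense matrix by a vector in each of them spends $n^{5/2}$ operations, whatever the value of $\omega$. We go below this exponent. Real arithmetic operations, comparisons, square roots and Gaussian samples have unit cost, as in [18]. We do not bound the bit complexity.

**Theorem 2.1**
*There are an absolute constant $\delta>0$ and a randomized algorithm that, given $Q$ and $\epsilon>0$, returns $z$ with $M(z)\succ0$ and $\mathrm{tr}\,M(z)\le v^*+\epsilon$. The output is always correct, and the expected number of operations is*
$$O\big(n^{5/2-\delta}\ln(2+\|Q\|_F/\epsilon)\big).$$

For integer $Q$ and $\epsilon=2^{-O(L)}$ this is $O(n^{5/2-\delta}L)$.

The algorithm has three levels. The outer level takes fewer than $n^{1/4}$ long steps per digit and can afford full matrix inversions. Each long step follows an inner path, along which the slack and the Hessian change substantially in only about $\sqrt n$ directions. Each step on the inner path is found by gradient descent that reads only a small fraction of each dense matrix per iteration.

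Several ingredients come from earlier work. Our barrier modifies the matrix version, due to Song and Zhang [17], of the Lee–Sidford barrier [11]. The trace power penalty and its analysis along exponential curves appear in [17]. We add a constraint suggested by Lehner's formula [12], which yields the bound on $T(\Omega)$ in (8). Recentering is analysed as in relatively smooth optimization [13]. Low-rank updates along the central path appear in [4, 8]. In [18], epochs and sampling break the analogous $n^{3.5}$ barrier for dense constraints, at a cost per iteration well above $n^2$. We also use subspace iteration [5], deflated trace estimation [7, 14] and randomized Hadamard transforms [1].

By padding $Q$ with zeros we may assume that $n=2^p$ is large. We write $\|\cdot\|$ for the Euclidean and operator norms and $\circ$ for the entrywise product. The notation $U=(1\pm\eta)V$ means $(1-\eta)V\preceq U\preceq(1+\eta)V$, and $\tilde O$ hides powers of $\ln n$. Probabilistic bounds fail with probability at most $n^{-k}$, for any fixed $k$ we choose. We use the following known results.

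* **(F1)** [16; 20, Corollary 1.2] Multiplying matrices with dimensions $n,n,n^s$, in any order, takes $n^{2+o(1)}$ operations if $s\le\frac12$ and $n^{2+(s-1/2)^2/s+o(1)}$ if $\frac12\le s\le1$. Hence inversion and Cholesky factorization take $n^{9/4+o(1)}$.
* **(F2)** If $U,V\succeq0$ and $k\ge1$, then $\mathrm{tr}(UVU)^k\le\mathrm{tr}\,U^{2k}V^k$ (Lieb–Thirring). The logarithm is operator monotone, and $U(\ln V)U^T\preceq\ln(UVU^T)$ if $V\succ0$ and $UU^T=I$ (operator Jensen).
* **(F3)** [19] Let $V_j$ be fixed matrices of polynomial size. Let $\xi_j$ be independent and centered, and either bounded by 1 or standard Gaussian. Then $\|\sum\xi_jV_j\|^2\le\tilde O(1)\max(\|\sum V_jV_j^T\|,\|\sum V_j^TV_j\|)$, also in expectation.
* **(F4)** (Hanson–Wright [21]) If $\Gamma$ is $n\times m$ with independent $N(0,1/m)$ entries and $V$ is fixed, then $|\mathrm{tr}\,V(\Gamma\Gamma^T-I)|\le\tilde O(m^{-1/2})\|V\|_F$.
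* **(F5)** (Talagrand's comparison inequality [21, §8.6]) Let $(Z_v)$ be a process on a bounded set $\mathcal D\ni0$, with $Z_0=0$ and increments of subgaussian norm $O(\|v-v'\|)$. Then $\sup_v|Z_v|=O(w+r\sqrt{\ln n})$, where $w$ is the Gaussian width of $\mathcal D$ and $r$ is its radius.

## 3 Interior Point Approach to the Problem

### 3.1 Centering Transformation

Let $B$ be a differentiable function on positive definite matrices, and put $X=-\nabla B(S)$. As in [9], we center $S$ by a congruence. Choose $W$ with $W^TSW=I$, and for a symmetric displacement $D$ put
$$\Delta=W^TDW,\qquad \Omega=W^{-1}XW^{-T}.$$
Let $\psi_c(u)=cu^2/(1+cu)$ for $u>-1/c$, and $\psi_c(u)=+\infty$ otherwise. For $c\ge1$ we call $B$ *$c$-regular* if, at every $S$, we have $\Omega\succeq I$ and, whenever $S+D\succ0$,
$$\mathrm{tr}\,\Omega(\Delta-\ln(I+\Delta))\le B(S+D)-B(S)+\mathrm{tr}\,XD\le\mathrm{tr}\,\Omega\psi_c(\Delta).\tag{3}$$
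Such a function is convex. Both of our barriers will be $c$-regular with a common $c=O(\ln n)$.

A *path* is a family of potential functions
$$F_\lambda(x)=B(S(x))+\ell_1(x)+\lambda\ell(x),\qquad\lambda>0,$$
each attaining its minimum $\mu(\lambda)$. Here $S(\cdot)$ is affine and injective, $\ell_1$ is affine, and $\ell$ is a convex polynomial of degree at most 2 with quadratic part $\ell_2$. Write $F=F_\lambda$. For a step $y$ at $x$, take $D=S(x+y)-S(x)$ and define
$$\begin{aligned}
\|y\|_x^2&=\mathrm{tr}\,\Omega\Delta^2+\lambda\ell_2(y),\\
m_x(y)&=\nabla F(x)^Ty+\mathrm{tr}\,\Omega\psi_1(\Delta)+\lambda\ell_2(y),\\
\beta_x(y)&=F(x+y)-F(x)-\nabla F(x)^Ty.
\end{aligned}$$
Note that $\mathrm{tr}\,\Omega\psi_1(\Delta)=\mathrm{tr}\,XD(S+D)^{-1}D$. Let $\mathrm{gap}(x)=F(x)-\mu(\lambda)$, and let $\mathrm{dec}(x)$ be the norm of $\nabla F(x)$ dual to $\|\cdot\|_x$.

**Lemma 3.1 Local Estimates**

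*(a) $\|\Delta\|\le\|y\|_x$ and $\beta_x(y)\ge\|y\|_x^2/(2+2\|\Delta\|)$. If $\|y\|_x\le1/(2c)$, then $\beta_x(y)\le2c\|y\|_x^2$.*

*(b) $F(x+y/c)-F(x)\le m_x(y)/c$.*

*(c) $m_x(\theta y)\le\theta(F(x+y)-F(x))$ if $0<\theta\le1/(3+\ln(1+\|\Delta\|))$.*

*(d) $\mathrm{gap}\ge\min(\mathrm{dec},\mathrm{dec}^2)/(8c)$. If $\mathrm{dec}\le1/4$, then $\mathrm{gap}\le\mathrm{dec}^2$.*

*Parts (a)–(c) also hold for $\lambda=0$.*

**Proof:**
Part (a) follows from (3) and $u-\ln(1+u)\ge u^2/(2+2|u|)$. Part (b) follows from $\psi_c(u/c)=\psi_1(u)/c$.

For (c) we need $\psi_\theta(u)\le u-\ln(1+u)$ at the eigenvalues of $\Delta$. For $u\le0$, the number $u^2/2$ separates the two sides. For $u=e^s-1>0$, the inequality says $\theta\le1/s-1/(e^s-1)$, and the right side is at least $1/(2+s)$.

For the first claim of (d), take a steepest descent step of local length $\min(\mathrm{dec},1)/(4c)$ and use (a). For the second, (a) gives $\mathrm{gap}\le\max_{s\ge0}(s\cdot\mathrm{dec}-s^2/(2+2s))$. ∎

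### 3.2 Properties of the Barrier

Let $\alpha=1/128$. A pair $C,Z\succ0$ is *feasible for $S$* if $Z+\alpha\,C\circ Z^{-1}\preceq S$. Define
$$N=Z^{-1/2}(C\circ Z^{-1})Z^{-1/2},\qquad\phi(C,Z)=\tfrac1p\mathrm{tr}\,N^p-\ln\det C-\ln\det Z,$$
and let $\Phi(S)$ be the minimum of $\phi$ over feasible pairs. The minimum exists, because feasible pairs satisfy $Z\preceq S$ and $C_{ii}\le S_{ii}^2/\alpha$. The function $\Phi$ is nonincreasing. Replacing $(C,Z)$ by $(s^2C,sZ)$ shows that
$$\Phi(sS)=\Phi(S)-3n\ln s.\tag{4}$$

The function $\phi$ is strictly decreasing in $Z$, and $Z$ can always be raised to $S-\alpha\,C\circ Z^{-1}$. So a minimizing pair is *tight*, meaning that its constraint holds with equality. If a feasible pair has $\phi\le\Phi(S)+n^2$, comparison with $(C/2,Z)$ gives $\mathrm{tr}\,N^p\le n^3$, and hence $\|N\|\le8$. A tight pair with $\|N\|\le8$ has $Z\succeq S/2$.

**Lemma 3.2 Trace Powers**
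*Let $\mathbf A$ be any matrix and $U,V$ symmetric. Put $N_1=(\mathbf A\mathbf A^T)^p$ and $N_2=(\mathbf A^T\mathbf A)^p$. The Schatten $2p$-norm satisfies*
$$\mathrm{tr}\,N_1+p\,\mathrm{tr}\,N_1U+p\,\mathrm{tr}\,N_2V\le\|e^{U/2}\mathbf Ae^{V/2}\|_{2p}^{2p}\le\tfrac12\mathrm{tr}\,N_1e^{2pU}+\tfrac12\mathrm{tr}\,N_2e^{2pV}.$$

**Proof:**
The norm of $e^{tU/2}\mathbf Ae^{tV/2}$ depends only on the real part of $t$. By the three lines theorem it is log-convex in real $t$. The left side is the tangent to its $2p$-th power at $t=0$, evaluated at $t=1$.

For the right side, take a singular value decomposition and write $\mathbf A=(O_1\Sigma^{1/2})(\Sigma^{1/2}O_2^T)$. Apply Hölder's inequality with exponents $4p,4p$. By (F2), $\|e^{U/2}O_1\Sigma^{1/2}\|_{4p}^{4p}\le\mathrm{tr}\,N_1e^{2pU}$, and similarly for the other factor. Bound the geometric mean by the arithmetic mean. ∎

Fix a tight pair with $\|N\|\le8$. Factor $Z^{-1}=WW^T$ and $C=YY^T$, and put
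$$A(x)=W^T\mathrm{Diag}(Yx)W,\qquad A_j=A(e_j),\qquad \mathbf A=[A_1\cdots A_n],$$
$$T(V)=\sum_jA_jVA_j,\qquad \mathcal H(V)=(\mathrm{tr}\,VA_iA_j)_{ij}.$$
We use the coordinates given by $W$ and $Y$. In them $C=Z=I$, $N=T(I)$ and $S=I+\alpha N$. For any other pair, $C'\circ Z'^{-1}$ becomes $\mathbf A(C'\otimes Z'^{-1})\mathbf A^T$.

The map $T$ is positive and self-adjoint, and $\|\alpha T(V)\|\le\|V\|/16$. A geometric series therefore defines $\Omega$ in
$$\Omega=I+N^p+T(N^{p-1})+\alpha T(\Omega),\qquad H=\mathcal H(N^{p-1}+\alpha\Omega).\tag{5}$$
Since $N^{p-1}\preceq I+N^p\preceq\Omega$, we have $\alpha\mathcal H(\Omega)\preceq H\preceq2\mathcal H(\Omega)$. Also $\alpha T(\Omega)\preceq\Omega$ and $\|\Omega\|\le n^{O(1)}$.

For symmetric $G,D$ write $\mathbf G=G\otimes I$ and $\mathbf D=I\otimes D$. These commute, and
$$\mathrm{tr}\,V\mathbf A\mathbf G\mathbf A^T=\mathrm{tr}\,\mathcal H(V)G,\qquad\mathrm{tr}\,V\mathbf A\mathbf D\mathbf A^T=\mathrm{tr}\,T(V)D.$$

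**Lemma 3.3 Perturbing a Pair**
*The value $\phi'$ of any pair $(e^G,e^D)$ satisfies*
$$\phi'-\phi\ge-\mathrm{tr}\,\Omega\big(D+\alpha\mathbf A(\mathbf G-\mathbf D)\mathbf A^T\big)+\mathrm{tr}(H-I)G.\tag{6}$$
*If $\|\Delta\|,\|G\|\le1/(100p)$, then some pair $(I+G,I+D)$ is feasible for $S+\Delta$ and has*
$$\phi'-\phi\le-\mathrm{tr}\,\Omega\Delta+\mathrm{tr}(H-I)G+O(p)\big(\mathrm{tr}\,\Omega\Delta^2+\mathrm{tr}(H+I)G^2\big).\tag{7}$$

**Proof:**
The lower bound of Lemma 3.2, with $U=-D$ and $V=\mathbf G-\mathbf D$, gives
$$\phi'-\phi\ge\Lambda:=-\mathrm{tr}(\Omega-\alpha T(\Omega))D+\mathrm{tr}(\mathcal H(N^{p-1})-I)G.$$
This rearranges to (6).

For (7), let $D$ solve
$$D=\Delta-\alpha\mathbf A\mathbf V\mathbf A^T,\qquad\mathbf V=\mathbf G-\mathbf D+2\mathbf G^2+2\mathbf D^2.$$
The right side is a contraction of the ball $\|D\|\le1/(50p)$, so a solution exists there. The pair is feasible because $(I+\mathbf G)(I+\mathbf D)^{-1}\preceq I+\mathbf V$.

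We have $(\alpha\mathbf A\mathbf V\mathbf A^T)^2\preceq\frac{\alpha}{16}\mathbf A\mathbf V^2\mathbf A^T$ and $\mathbf V^2\preceq4\mathbf G^2+4\mathbf D^2$. Hence
$$\mathrm{tr}\,\Omega(D-\Delta)^2\le\tfrac14(\mathrm{tr}\,HG^2+\mathrm{tr}\,\Omega D^2),$$
and the triangle inequality gives $\mathrm{tr}\,\Omega D^2=O(\mathrm{tr}\,\Omega\Delta^2+\mathrm{tr}\,HG^2)$.

Expanding the upper bound of Lemma 3.2 and the two determinants to second order gives
$$\phi'-\phi\le\Lambda+O(p)(\mathrm{tr}\,\Omega D^2+\mathrm{tr}(H+I)G^2).$$
By the equation for $D$,
$$\Lambda=-\mathrm{tr}\,\Omega\Delta+\mathrm{tr}(H-I)G+2\alpha\,\mathrm{tr}\,\mathcal H(\Omega)G^2+2\alpha\,\mathrm{tr}\,T(\Omega)D^2.$$
This proves (7). ∎

**Lemma 3.4 Regularity**
*$\Phi$ is $O(p)$-regular, and $-\nabla\Phi(S)=W\Omega W^T$ at a minimizing pair.*

**Proof:**
At a minimizing pair, (7) with $\Delta=0$ forces $H=I$. Let $(e^G,e^D)$ be feasible for $S'$, so that $S'\succeq e^D+\alpha\mathbf Ae^{\mathbf G-\mathbf D}\mathbf A^T$. Apply (F2) with $U=S^{-1/2}[I,\sqrt\alpha\mathbf A]$ to get
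$$S^{-1/2}\big(D+\alpha\mathbf A(\mathbf G-\mathbf D)\mathbf A^T\big)S^{-1/2}\preceq\ln(S^{-1/2}S'S^{-1/2}).$$
Together with (6), this is the lower bound in (3) for $X=W\Omega W^T$.

Now let $\Delta,\Omega$ refer to the coordinates centered at $S$. Since $S/2\preceq Z\preceq S$, (7) with $G=0$ gives $c_1=O(p)$ such that $\Phi$ changes by at most $\mathrm{tr}\,\Omega(-\Delta+c_1\Delta^2)$ when $\|\Delta\|\le1/c_1$.

Take $c\ge4c_1$ and any $\Delta\succ-I/c$. By monotonicity we may replace each eigenvalue $u$ of $\Delta$ by $u'=\min(u,2/c)$. Whether or not $u\le2/c$, we have
$$-u'+c_1u'^2\le-u/(1+cu)=-u+\psi_c(u).$$
This is the upper bound in (3). The two bounds together give differentiability. ∎

**Lemma 3.5 Balanced Coordinates**
*Given $S\succ0$ and a fixed $k$, we can compute deterministically, in $n^{9/4+o(1)}$ operations, matrices $W,Y$ and $\Omega\succeq I$ with the following properties. The matrix $Z=(WW^T)^{-1}$ lies between $S/2$ and $S$. We have $W\Omega W^T=(1\pm n^{-k})(-\nabla\Phi(S))$. Finally,*
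$$\mathrm{tr}\,\Omega A(x)^2=\|x\|^2,\qquad T(I)\preceq O(1)I,\qquad T(\Omega)\preceq O(1)\Omega.\tag{8}$$

**Proof:**
Suppose $\alpha\,C\circ S^{-1}\preceq S/8$. Then $Z\mapsto S-\alpha\,C\circ Z^{-1}$ is a monotone $\frac12$-contraction of the interval $[S/2,S]$, in the norm $\|S^{-1/2}\cdot S^{-1/2}\|$. Its iterates from $S$ dominate every feasible $Z$. They converge to the largest feasible $Z$, which is tight. We always pair $C$ with this $Z$. Both this iteration and the series for $\Omega$ reach any inverse polynomial accuracy in $O(\ln n)$ steps, which suffices below.

Let $C_0=(S^{-1}\circ S^{-1})^{-1}$. A feasible pair with $\|N\|\le8$ has $\mathrm{tr}\,CC_0^{-1}\le\mathrm{tr}\,N$, so $C\preceq8nC_0$. A minimizing pair has $I=H\preceq8\|\Omega\|Y^TC_0^{-1}Y$, so $C\succeq n^{-O(1)}C_0$. We start from $C=C_0/(4n)$, where $\phi-\Phi=O(n\ln n)$.

Suppose the current pair has $\|N\|\le8$ and $C\succeq n^{-O(1)}C_0$. In its coordinates, a minimizing pair $(e^G,e^D)$ has $\|G\|=O(\ln n)$. Let $\chi(u)=e^u-1-u$. Feasibility of the minimizing pair shows that the first term on the right of (6) is at least
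$$\mathrm{tr}\,\Omega\chi(D)+\alpha\,\mathrm{tr}\,\Omega\mathbf A\chi(\mathbf G-\mathbf D)\mathbf A^T\ge2\alpha\,\mathrm{tr}\,\mathcal H(\Omega)\chi(G/2).$$
Here we used $\Omega\succeq\alpha T(\Omega)$ and $\chi(d)+\chi(g-d)\ge2\chi(g/2)$. Therefore
$$\phi-\Phi\le\mathrm{tr}\big((I-H)G-\alpha H\chi(G/2)\big)\le O(\ln n)\,\mathrm{tr}\,(H-I)^2(H+I)^{-1}.$$
For the last inequality, diagonalize $G$. For $|g|=O(\ln n)$ we have $\chi(g/2)\ge g^2/O(\ln n)$, and so
$$(1-h)g-\alpha h\chi(g/2)\le O(\ln n)(h-1)^2/(h+1)\qquad(h\ge0).$$
The right side is convex in $h$, so its sum over the diagonal of $H$ is at most its sum over the eigenvalues.

Apply (7) with $\Delta=0$ and $G=-(H-I)(H+I)^{-1}/(c_2p)$, for a large constant $c_2$. This removes a $1/\tilde O(1)$ fraction of $\phi-\Phi$. Then replace $C$ by $(C+\eta C_0/n)/(1+\eta)^2$, where $\eta$ is a small inverse power of $n$. This matrix is feasible with $Z/(1+\eta)$, raises $\phi$ by at most $\eta n^{O(1)}$, and restores the lower bound on $C$. Before these two changes $\alpha\,C\circ S^{-1}\preceq S/16$, so the contraction condition persists.

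After $\tilde O(1)$ repetitions, $\phi-\Phi$ is below any prescribed inverse power of $n$. Then (7) with $\Delta=0$ gives $H\succeq I/2$. Comparing (7) for $G=0$ with the tangent inequality for the convex function $\Phi$ gives the accuracy of $W\Omega W^T$.

Finally, change $Y$ so that $\mathcal H(\Omega)=I$. Since $\mathcal H(\Omega)\succeq I/4$ beforehand, this increases $T$ on positive semidefinite matrices by a factor of at most 4. Now (8) follows from $\|N\|\le8$ and (5). ∎

### 3.3 Description of the Algorithm

Let $K\le n$ be a fixed positive power of $n$. A *$K$-step* at a point $x$ with $\mathrm{gap}(x)\le2K$ is a vector $y$ such that
$$m_x(y)\le\sigma\min_{\|y'\|_x\le K^7}m_x(y')+K^{-2},$$
where $\sigma=1/\tilde O(1)$ is fixed in advance. The procedure $\mathrm{Recenter}(F,x_0,K)$ starts at $x=x_0$ and repeats the following $\tilde O(1)$ times.

1. Replace $x$ by $(1-K^{-3})x+K^{-3}x_0$.
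2. Find a $K$-step $y$ at $x$, and replace $x$ by $x+y/c$.

The *outer path* is $F_\lambda(z)=\Phi(M(z))+\lambda\,\mathrm{tr}\,M(z)$. Its minima exist because $\Phi(S)\ge-\ln\det S-\sum_i\ln(S_{ii}^2/\alpha)$. Figure 1 gives the algorithm.

> **Bound** (in: $Q,\epsilon$; out: $z$)
>
> 1. Set $\lambda=1/(n^3\|Q\|_F)$ and $z=-(3/\lambda)e$.
>
> While $\lambda<5n/\epsilon$ do
>
> 2. Set $\lambda=\lambda\big(1+\frac14\sqrt{K/(3n)}\big)$.
> 3. Set $z'=\mathrm{Recenter}(F_\lambda,z,K)$.
> 4. If $M(z')\succ0$ and $\mathrm{dec}(z')^2\le1/(2K)$, set $z=z'$. Otherwise go to 3.
>
> endwhile

Figure 1: The outer algorithm. The test in line 4 is evaluated using Lemma 3.5.

## 4 Complexity Analysis

### 4.1 Reduction of the Potential Function

The next lemma is used for both the outer and the inner path.

**Lemma 4.1**
*Suppose $\nu\ge K$ and $\mu(t)-\nu\ln t$ is convex on $[\lambda/2,2\lambda]$. Let $\lambda'=\lambda(1\pm\frac14\sqrt{K/\nu})$. If $x_0$ has gap at most $1/K$ for $F_\lambda$, then $\mathrm{Recenter}(F_{\lambda'},x_0,K)$ returns a point with gap at most $K^{-3/2}$ for $F_{\lambda'}$. It requests steps only at points with gap at most $2K$.*

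**Proof:**
Primes refer to $\lambda'$. Since $F_t(x)$ is affine in $t$,
$$\mathrm{gap}_{t+s}+\mathrm{gap}_{t-s}-2\,\mathrm{gap}_t=2\mu(t)-\mu(t+s)-\mu(t-s)\le-\nu\ln(1-s^2/t^2).$$
Gaps are nonnegative. Taking $t=\lambda$ and $t=\lambda'$ therefore gives $\mathrm{gap}'\le2\,\mathrm{gap}+K$ and $\mathrm{gap}\le2\,\mathrm{gap}'+K$ everywhere.

Measure distances in the local norm at the minimizer of $F_\lambda$. By Lemma 3.1(a), the convex set $\mathcal K=\{\mathrm{gap}'\le2K\}$ has diameter at most $22K$. By the same lemma, it contains the ball of radius $1/(4c)$ about $x_0$.

Suppose a round begins in $\mathcal K$. After its first line, $\mathcal K$ contains the ball of radius $K^{-3}/(4c)$ about $x$. So it contains $x+K^{-5}(x-x^*)$, where $x^*$ minimizes $F'$. Convexity gives $\nabla F'(x)^T(x-x^*)\le2K^6$. Hence $\beta'_x(x^*-x)\le2K^6$, and $\|x^*-x\|'_x\le K^7$ by Lemma 3.1(a).

Now Lemma 3.1(c) gives $m'_x(\theta(x^*-x))\le-\theta\,\mathrm{gap}'(x)$ with $\theta=1/O(\ln n)$. By Lemma 3.1(b), a round that begins with gap $g$ ends with gap at most $(1-\sigma\theta/c)g+3K^{-2}$. The initial gap is at most $K+2$. So all iterates stay in $\mathcal K$, and the gap falls to $\tilde O(K^{-2})$ in $\tilde O(1)$ rounds. ∎

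### 4.2 Convergence to the Optimal Solution

**Lemma 4.2**
*Suppose each requested $K$-step is found with high probability. Then the algorithm of Figure 1 always returns a point as in Theorem 2.1. It requests an expected $\tilde O(\sqrt{n/K})\ln(2+\|Q\|_F/\epsilon)$ steps.*

**Proof:**
Let $f(S)=\mathrm{tr}\,S+\Phi(S)$. By (4), $\mu(\lambda)-3n\ln\lambda$ is the minimum of $f(\lambda Q+D)$ over diagonal $D$. This is convex in $\lambda$, so Lemma 4.1 applies with $\nu=3n$.

The function $f$ is convex and invariant under permutations of the coordinates. By (4), its minimum over diagonal matrices is therefore at $3I$. Initially $\|\lambda Q\|\le n^{-3}$, so monotonicity of $\Phi$ gives
$$f(\lambda Q+D)\ge f(D+n^{-3}I)-2n^{-2},\qquad f(\lambda Q+3I)\le f((3-n^{-3})I)+2n^{-2}.$$
The initial gap is thus $O(n^{-2})$.

By Lemma 3.1(d), any point accepted in line 4 has gap at most $1/K$, and any point with gap at most $K^{-3/2}$ is accepted. Both statements tolerate the error $n^{-k}$ of Lemma 3.5. So line 3 runs an expected $O(1)$ times for each $\lambda$.

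At termination, move halfway from $z$ to an optimum of (2). By (4) and monotonicity, $\Phi$ rises by at most $3n\ln2$. Hence $\frac\lambda2(\mathrm{tr}\,M(z)-v^*)\le3n\ln2+1$, and $\mathrm{tr}\,M(z)-v^*\le5n/\lambda\le\epsilon$. ∎

## 5 Implementing the Steps

From now on $\kappa=n^\gamma$ and $K=\kappa\sqrt n$, where the small constant $\gamma>0$ is chosen last.

### 5.1 The Inner Path

Suppose a $K$-step is requested at $z$. Apply Lemma 3.5 to $M(z)$, then multiply $\Omega$ by 3 and divide $Y$ by $\sqrt3$. Now (8) still holds, and $\Omega'=\Omega-2I\succeq\Omega/3\succeq I$. A vector $x$ will stand for the step $-Yx$ at $z$. Let
$$m^\circ(x)=g^Tx+\mathrm{tr}\,\Omega\psi_1(A(x)),$$
where $g$ is three times the computed gradient in these coordinates. By Lemma 3.1(d), $\|g\|\le n$. The *inner path* is defined by
$$B(S)=\mathrm{tr}\,\Omega'S^{-1}-\ln\det S+\tfrac1p\mathrm{tr}\,S^{-p},$$
$$F_\lambda(x)=g^Tx+B(I+A(x))-B(I)+\mathrm{tr}\,\Omega A(x)+\lambda(g^Tx)^2.$$
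The last term of $B$ keeps the slack from shrinking much. With $P=S^{-1}$ we have
$$X=-\nabla B(S)=P\Omega'P+P+P^{p+1}.$$

**Lemma 5.1**
*A $K$-step on the outer path can be computed from $\tilde O(n^{1/4})$ $\kappa$-steps on the inner path, with $n^{-21}\le\lambda\le n$, and $n^{9/4+o(1)}$ further operations. In this range of $\lambda$, we have $\mu(\lambda)\ge-\tilde O(K)$, and $F_\lambda(x)\le K$ implies $\|x\|\le n^{O(1)}$.*

**Proof:**
We first check that $B$ is $2p$-regular. Each of its terms satisfies (3) with its own part of $X$. For the first two terms the remainders are exactly $\psi_1(u)$ and $u-\ln(1+u)$, and $u-\ln(1+u)\le\psi_1\le\psi_{2p}$. For the third, apply Lemma 3.2 with $\mathbf A=P^{1/2}$, $U=-\ln(I+\Delta)$ and $V=0$, and use $(1+u)^{2p}\ge1+2pu$.

The function $m^\circ/3$ is the outer model $m_z$ with $M(z)$ replaced by $Z$, and with a relative error $n^{-k}$ in $\nabla\Phi$. All vectors and function values compared below are bounded by $n^{O(1)}$, with exponents independent of $k$. So this error is negligible for large $k$, and we suppress it. From $M(z)/2\preceq Z\preceq M(z)$ we get
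$$3m_z(-Yx)\le m^\circ(x),\qquad m^\circ(x/2)\le\tfrac32m_z(-Yx).\tag{9}$$
In particular $m^\circ\ge-\tilde O(K)$ on such vectors, by Lemma 3.1(b). The model of $F_0$ at $0$ is $m^\circ$. So Lemma 3.1 gives, for $\|x\|\le n^{O(1)}$ and $\theta=1/O(\ln n)$,
$$F_0(x/c)\le m^\circ(x)/c,\qquad m^\circ(\theta x)\le\theta F_0(x).\tag{10}$$

Let $\lambda\ge n^{-21}$ and $F_\lambda(x)\le K$. Since $g^Tx+\lambda(g^Tx)^2\ge-1/(4\lambda)$, Lemma 3.1(a) for $F_0$ at $0$ gives $\|x\|\le n^{O(1)}$. So minima exist, and (10) gives $F_0(x)\ge-\tilde O(K)$ and $\lambda(g^Tx)^2\le\tilde O(K)$.

Let $s=g^Tx$ at the minimizer of $F_\lambda$. Implicit differentiation and $\nabla^2F_\lambda\succeq2\lambda gg^T$ give
$$\mu''(\lambda)=-4s^2g^T(\nabla^2F_\lambda)^{-1}g\ge-2s^2/\lambda\ge-\tilde O(K)/\lambda^2.$$
Thus Lemma 4.1 applies with $\nu=\tilde O(K)$ and with $\kappa$ in place of $K$.

At $\lambda=n$ the point $0$ has gap at most $1/(4n)$. We follow the path until $\lambda\le n^{-20}$, which takes $\tilde O(\sqrt{K/\kappa})=\tilde O(n^{1/4})$ steps. We then take $\tilde O(1)$ exact steepest descent steps, as in the proof of Lemma 3.1(d). Each removes a $1/(8c)$ fraction of the gap, so we reach $x$ with gap at most $n^{-4}$. By (10),
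$$m^\circ(\theta x)\le\theta F_\lambda(x)\le\frac\theta c\min_{\|x'\|\le n^7}m^\circ(x')+2n^{-4}.$$
The norms $\|x\|$ and $\|Yx\|_z$ agree up to a constant factor. So (9) shows that $-\theta Yx$ is a $K$-step. ∎

### 5.2 Updating the Metric and the Gradient

Fix a point $x$ of the inner path with gap at most $2\kappa$. Let $S=I+A(x)$, $P=S^{-1}$ and $E=I-P$. Let $H$ now denote the matrix of the local norm,
$$y^THy=\mathrm{tr}\,XA(y)PA(y)+\lambda(g^Ty)^2.$$
For an $H$-orthonormal basis $(y_j)$, put $T_x(V)=\sum_jA(y_j)VA(y_j)$. This does not depend on the choice of basis.

**Lemma 5.2 Few Directions Change**
*We have $P\preceq2I$. For $0<\eta<1$, each of $P$, $\Omega^{-1/2}X\Omega^{-1/2}$ and $H$ has at most $\tilde O(K)/\eta^2$ eigenvalues outside $[1-\eta,1+\eta]$. All their eigenvalues lie between $n^{-O(1)}$ and $n^{O(1)}$. There is $\Sigma\succeq0$ with*
$$T_x(P)\preceq O(1)I+\Sigma,\qquad T_x(X)\preceq O(1)\Omega+\Sigma,\qquad\mathrm{tr}\,P\Sigma=\tilde O(K).\tag{11}$$

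**Proof:**
Let $d=\beta_x(-x)$, and let $u_i$ be the eigenvalues of $P$. The first and third terms of $B$ give
$$d\ge\mathrm{tr}\,\Omega'E^2+\sum_i\big(u_i^p(u_i-1-1/p)+1/p\big),$$
and all summands are nonnegative. In particular $\|E\|\le\sqrt d$, so $\|x\|_x^2\le2d(1+\sqrt d)$ by Lemma 3.1(a). Since $\mathrm{dec}(x)\le\kappa^2$, we also have
$$d=-F_\lambda(x)+\nabla F_\lambda(x)^Tx\le\tilde O(K)+\kappa^2\|x\|_x.$$
Hence $d\le\tilde O(K)+O(\kappa^8)=\tilde O(K)$.

If $u_i\ge1+2/p$, its summand is at least $u_i^{p+1}/(p+2)$. As $2^p=n$, this gives $P\preceq2I$. For smaller $u_i$ we have $|u_i^{(p+1)/2}-1|\le O(p)|u_i-1|$.

Let $V$ stack the three blocks $\Omega'^{1/2}P$, $P^{1/2}$ and $P^{(p+1)/2}$, and let $V_0$ be its value at $P=I$. We have shown that
$$V^TV=X,\qquad V_0^TV_0=\Omega,\qquad\|V-V_0\|_F^2=\tilde O(K).\tag{12}$$
The map $y\mapsto V_0A(y)$ is an isometry. By (8), its squared Frobenius distance from $y\mapsto VA(y)P^{1/2}$ is at most
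$$4\|T(I)\|\,\|V-V_0\|_F^2+2\,\mathrm{tr}\,T(\Omega)(P^{1/2}-I)^2=\tilde O(K).$$
Apart from the rank-one term of $H$, each of the three matrices is therefore the Gram matrix of a map within squared Frobenius distance $\tilde O(K)$ of an isometry. This gives the eigenvalue counts. The polynomial bounds follow from $\|x\|,\|\Omega\|\le n^{O(1)}$.

Choose the $y_j$ to be eigenvectors of $H$. Those with eigenvalue at least $1/4$ contribute at most $4T(\cdot)$ to $T_x(\cdot)$. There are $\tilde O(K)$ others, and each has $\mathrm{tr}\,PA(y_j)XA(y_j)\le1$. Also $P\preceq X\preceq2\Omega+2(V-V_0)^T(V-V_0)$. So (11) holds if $\Sigma$ is $8T((V-V_0)^T(V-V_0))$ plus the sum of $A(y_j)XA(y_j)$ over those other eigenvectors. ∎

**Lemma 5.3 Low-Rank Update**
*Let $\eta\ge n^{-1/10}$ be small. After $n^{9/4+o(1)}$ operations of preprocessing per inner path, the following can be computed with high probability, at the cost of $\tilde O(1)$ products with dimensions $n,n,r$, where $r=\tilde O(K)/\eta^2$:*

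* *matrices with $F_1F_1^T=(1\pm\eta)P$, $F_2F_2^T=(1\pm\eta)X$ and $F_3^THF_3=(1\pm\eta)I$;*
* *the products $WF_1$, $WF_2$ and $YF_3$;*
* *a vector $\tilde g$ within $\eta$ of $\nabla F_\lambda(x)$ in the dual local norm.*

**Proof:**
*Factors.* Let $J\succ0$ have eigenvalues between $n^{-O(1)}$ and $n^{O(1)}$, at most $r$ of them outside $[1-\eta,1+\eta]$. Let $\mathcal U$ be spanned by its eigenvectors with eigenvalue outside $[1-2\eta,1+2\eta]$. Let $\Pi$ project onto the range of $(J-I)^t\Gamma$, where $\Gamma$ is Gaussian of size $n\times2r$.

The restriction of $\Gamma$ to the $r$ dominant eigenvectors of $J-I$ has a right inverse of polynomial norm. So the range of $\Pi$ contains $\mathcal U$ up to an angle $2^{-t}n^{O(1)}$. If the containment were exact, $\tilde J=\Pi J\Pi+I-\Pi$ would agree with $J$ on $\mathcal U$, and both would be $(1\pm2\eta)I$ on $\mathcal U^\perp$. Thus $t=O(\ln n)$ gives $\tilde J=(1\pm O(\eta))J$. A Cholesky factorization on the range of $\Pi$ gives a factor of $\tilde J$ which, like its inverse, differs from $I$ by rank $O(r)$.

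We apply this three times, with suitable constant multiples of $\eta$. Applied to $S$, it gives $F_1$. Preconditioned iteration then multiplies by $P$, to any inverse polynomial accuracy, with $\tilde O(1)$ products. So we can next apply it to $\Omega^{-1/2}X\Omega^{-1/2}$, using a Cholesky factor for the square root, and obtain $F_2$.

The matrices $WF_i$ and $WF_iF_i^TW^T$, for $i=1,2$, are rank $O(r)$ updates of precomputed matrices. Hence we can multiply by
$$Y^T\big((WF_2F_2^TW^T)\circ(WF_1F_1^TW^T)\big)Y+\lambda gg^T=(1\pm O(\eta))H.$$
The third application gives $F_3$ and $YF_3$.

*Gradient.* The adjoint of $A$ is $A^*(V)=Y^T\mathrm{diag}(WVW^T)$. The only part of the gradient that is not explicit is
$$A^*(\Omega-X)=2A^*(\Omega'A(x))-2A^*(R_2)+A^*(R_1),$$
$$R_2=\Omega'ESE,\qquad R_1=E-E\Omega'E+I-P^{p+1}.$$
The first term is a precomputed matrix times $x$.

Call a matrix *thin* if, after a change of rank $\tilde O(K)$, its squared Frobenius norm is $\tilde O(K)$. Call it *tame* if, after such a change, its operator norm is $O(1)$. Thin matrices are tame. A product of boundedly many tame matrices is thin if one factor is thin.

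By (12) and Lemma 5.2, $\Omega^{1/2}E$ and $I-P^{p+1}$ are thin, while $S^{1/2}$, $F_1^{-1}$ and $F_2^{-1}\Omega^{1/2}$ are tame. So both
$$N_1=F_1^{-1}R_1[I,\ S^{1/2}],\qquad N_2=F_2^{-1}R_2[\Omega^{1/2},\ S^{1/2}]$$
are thin. The same subspace iteration, applied to $N_iN_i^T$, gives a projection $\Pi$ of rank $O(r)$ with $\|(I-\Pi)N_i\|=O(1)$. Thinness then gives $\|(I-\Pi)N_i\|_F^2=\tilde O(K)$.

Replace $R_i$ by $F_i(\Pi+\Gamma\Gamma^T(I-\Pi))F_i^{-1}R_i$, with a fresh $\Gamma$ as in (F4) having $r$ columns. This matrix has rank $O(r)$, so its image under $A^*$ is computable within the stated cost. Put $U=(I-\Pi)F_i^{-1}R_i$. Applying (F4) along each $y_j$, and then (11), bounds the squared error by
$$\frac{\tilde O(1)}r\sum_j\|UA(y_j)F_i\|_F^2=\frac{\tilde O(1)}r\,\mathrm{tr}\,U\,T_x(F_iF_i^T)\,U^T=\frac{\tilde O(K)}r.$$
This is small enough for a suitable $r=\tilde O(K)/\eta^2$. ∎

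### 5.3 Sampling the Coordinates

A $\kappa$-step will take $\kappa^{O(1)}$ gradient iterations, so we cannot afford $n^2$ operations for each of them. Multiply each $F_i$ on the right by an independent random diagonal sign matrix, and then by the normalized Hadamard matrix. Updating $WF_1$, $WF_2$ and $YF_3$ costs $\tilde O(n^2)$. Define
$$a(y)=F_1^TA(F_3y)F_1,\qquad b(y)=F_2^TA(F_3y)F_1.$$
Both have Frobenius norm at most $2\|y\|$. Their adjoints are denoted $a^*$ and $b^*$.

Sampling errors will be large in the Euclidean norm, but small in the weaker norm
$$|w|=\max\Big(\|a(w)\|,\ \sup_{\|v\|\le1}\|b(w)a(v)\|_F\Big)\le4\|w\|.$$
A *mask* $\Theta$ is a diagonal matrix with independent entries, equal to $q$ with probability $1/q$ and to $0$ otherwise.

**Lemma 5.4 Effect of a Mask**
*With high probability the rotations have the following property. For any $w,V$ fixed before the independent masks $\Theta,\Theta'$ are drawn, with high probability*
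$$|\Theta w-w|\le\tilde O(q\eta)\|w\|,\qquad\|a(w)(\Theta-I)V\|_F\le\tilde O(q\eta)\|w\|\|V\|_F,\tag{13}$$
$$\|a^*(\Theta V\Theta'-V)\|+|b^*(\Theta V\Theta'-V)|\le\tilde O(q^2\eta)\|V\|_F.\tag{14}$$

**Proof:**
Let $\tau=\eta^2n$, which exceeds $\tilde O(K)$. We claim that
$$\sum_ja(e_j)^2\preceq O(\tau)I,\qquad\sum_j\|b(e_j)a(v)\|_F^2\le O(\tau)\|v\|^2.\tag{15}$$
Neither statement is affected by the rotations. The first follows from (11).

For the second, put $D=A(F_3v)$ and $\tilde P=F_1F_1^T$. The sum is $O(1)\,\mathrm{tr}\,T_x(X)\tilde PDPD\tilde P$. Split $\tilde P$ as $P+(\tilde P-P)$. By (11) and $P\Omega P\preceq3X$, the first part contributes $\tilde O(K)\|v\|^2$. The second contributes $O(\eta^2n)\|v\|^2$, because $\mathrm{tr}\,PT_x(X)\le n$.

The norm $|w|$ is the operator norm of the matrix $\mathcal M(w)=a(w)\oplus(v\mapsto b(w)a(v))$. Both variance parameters in (F3) are $O(\tau)$ for the family $\mathcal M(e_j)$. This follows from (15) and
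$$\sum_{j,l}\langle V,b(e_j)a(e_l)\rangle^2=\sum_l\|b^*(Va(e_l))\|^2\le O(\tau)\|V\|_F^2.$$

Each new basis vector has independent entries $\pm n^{-1/2}$ in the old basis. We deduce that, simultaneously for all $j,w,u$,
$$|e_j|\le\tilde O(\eta),\qquad\|a(w)e_j\|\le\tilde O(\eta)\|w\|,\qquad|b^*(ue_j^T)|+|b^*(e_ju^T)|\le\tilde O(\eta)\|u\|.\tag{16}$$
The first bound is (F3) for $\mathcal M$. The second is (F3) for the maps $w\mapsto a(w)e_i$, whose variance parameters are $O(1)$ and $O(\tau)$.

For the third, let $\mathcal D$ be the unit ball dual to $|\cdot|$. It has radius at most 4 and, by (F3), Gaussian width $\tilde O(\sqrt\tau)$. For a random sign vector $\xi$, the process $v\mapsto\|b(v)\xi\|$ has increments of subgaussian norm $O(\|b(v-v')\|_F)$. So (F5) gives $\sup_{v\in\mathcal D}\|b(v)e_j\|\le\tilde O(\eta)$, and likewise for $b(v)^T$. It remains to note that $|b^*(ue_j^T)|=\sup_{v\in\mathcal D}u^Tb(v)e_j$.

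The second bound in (16) also gives $\|a^*(ue_j^T)\|\le\tilde O(\eta)\|u\|$. Write
$$\Theta V\Theta'-V=(\Theta-I)V+\Theta V(\Theta'-I).$$
Conditioning on $\Theta$ for the last term, each error in (13) and (14) consists of sums of independent centered terms, one for each coordinate. Bound these terms by (16) and apply (F3). ∎

**Lemma 5.5**
*There is an absolute constant $C_1$ such that, for all small enough $\gamma$, the following holds. Given the output of Lemma 5.3 with $\eta=\kappa^{-C_1}$, a $\kappa$-step can be found with high probability in $n^{2+o(1)}$ operations.*

**Proof:**
Let $R=\kappa^7$. Every exponent in a bound $R^{O(1)}$ below is independent of $\gamma$ and $C_1$. Call a quantity *negligible* if it is at most $\eta R^{O(1)}$.

*The function to minimize.* Write $a=a(y)$, $b=b(y)$, $J=(I+a)^{-1}$ and $h=F_3^T\tilde g$. Then $\|h\|\le R$. On the domain $I+a\succ0$ consider the strongly convex function
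$$f(y)=h^Ty+\mathrm{tr}\,bJb^T+\lambda(g^TF_3y)^2+R^{-4}\|y\|^2.$$
Since $b^Tb\succeq a^2/2$, both $\|y\|$ and $\|J\|$ are $R^{O(1)}$ on $\mathcal S=\{f\le1\}$.

The analogous bounds hold for the exact model on the set where $m_x(F_3y)\le0$ and $\|F_3y\|_x\le R$. On both sets, replacing $S$ by $(F_1F_1^T)^{-1}$ therefore changes $S+A(F_3y)$ by a negligible relative amount. So $f(y)-R^{-4}\|y\|^2-m_x(F_3y)$ is negligible there. Consequently, if $f(y)\le\min f+R^{-2}$, then $F_3y$ is a $\kappa$-step.

Up to an error $O(\eta\|y\|)$,
$$\nabla f(y)=h+2(1+R^{-4})y-\mathcal N(y),\qquad\mathcal N(y)=2b^*(baJ)+a^*(Jb^TbJ).$$
The gradient and Hessian of $f$ are $R^{O(1)}$ within distance $R^{-O(1)}$ of $\mathcal S$. Take a small step size $s=R^{-O(1)}$, and put $\zeta=R^{-4}$. A gradient step from $\mathcal S$, with gradient error at most $\zeta$, changes $f$ by at most $-\frac s2\|\nabla f\|^2+\frac s2\zeta^2$. By strong convexity, such steps starting at $0$ stay in $\mathcal S$, and they reach accuracy $R^{-2}$ after $t_*=R^{O(1)}$ iterations.

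*Implicit forms.* We store a vector as a multiple of $h$ plus $(YF_3)^T$ times an explicit vector. We store an $n\times m$ matrix as $(WF_i)^T$ times an explicit matrix. If $m^2\le n/q$, the $O(n/q)$ rows selected by a mask can be computed in $n^{2+o(1)}/q$ operations. To see this, split the product into $O(q)$ square blocks of side $n/q$ and use (F1). Multiplying the masked object by $YF_3$ or $WF_i$ has the same cost.

Draw $\Gamma_0,\dots,\Gamma_{t_*-1}$ as in (F4), and compute all $WF_1\Gamma_t$ and $WF_2\Gamma_t$ in one batch.

*The iteration.* Start with $v_0=0$, and let $s_1=2s(1+R^{-4})$. Iteration $t$ does the following, with fresh masks in each line.

1. Compute $\hat y=\Theta v_t$ and $YF_3\hat y$. Let $\hat a,\hat b,\hat J$ refer to $\hat y$. The matrices $\hat a\Gamma_t$, $\hat b\Gamma_t$ and $\hat b^T\Gamma_t$ are now available in implicit form.
2. For $U=\hat a\Gamma_t$ and for $U=\hat b^T\Gamma_t$, run $d$ steps of $V\leftarrow V+s'(U-V-\hat a\Theta V)$ from $V=0$, with a new mask at every step. Call the results $V_1$ and $V_2$.
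3. Put $Z_1=\hat b\Gamma_tV_1^T$ and $Z_2=V_2V_2^T$, kept in factored form. From the masked factors compute the implicit form of
$$\hat u_t=2b^*(\Theta Z_1\Theta')+a^*(\Theta Z_2\Theta').$$
4. Set $v_{t+1}=(1-s_1)v_t-s(h-\hat u_t)$.

Line 3 uses $b^*(V)=(YF_3)^T\mathrm{diag}(WF_2VF_1^TW^T)$ and the corresponding formula for $a^*$. We choose $1/s'$ and $d$, both $R^{O(1)}$, so that line 2 without masks has relative error at most $1/n$ whenever $I+\hat a=(1\pm\frac12)(I+a(y))$ for some $y\in\mathcal S$. Let $q$ be the least power of two above $t_*d$. All iterations together then cost $n^{2+o(1)}$.

Define also the unmasked quantities
$$u_t=2b^*(Z_1)+a^*(Z_2),\qquad y_0=0,\qquad y_{t+1}=(1-s_1)y_t-s(h-u_t).$$
The output is $y_{t_*}$. It is computed at the end from the stored factors, in one batch with $O(t_*m)$ columns.

*The errors.* Let $\rho=R^{O(1)}$ bound $1+\|baJ\|_F$ on $\mathcal S$. We show by induction that
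$$y_t\in\mathcal S,\qquad\|v_t-y_t\|\le10q^2\rho,\qquad|v_t-y_t|\text{ is negligible}.\tag{17}$$
Assume (17), put $\xi=\hat y-y_t$, and let $a,b,J$ refer to $y_t$. Then $\|\hat y\|\le R^{O(1)}$, and $|\xi|$ is negligible by (13). So $\|\hat a-a\|$ and $\|\hat J-J\|$ are negligible. So is the Frobenius norm of
$$\hat b\hat a\hat J-baJ=\hat b(J-\hat J)+b(\xi)aJ.$$

For a unit vector $w$, the second term of $\mathcal N(\hat y)$ has component $\mathrm{tr}\,\hat b\hat Ja(w)\hat J\hat b^T$ along $w$. Replacing $\hat J$ by $J$ changes this negligibly. Replacing $\hat b$ by $b$ then changes it by $\mathrm{tr}\,b(\xi)Ja(w)J(\hat b+b)^T$. This too is negligible, since
$$b(\xi)Ja(w)=b(\xi)a(w)-b(\xi)aJa(w).$$
Thus $\|\mathcal N(\hat y)-\mathcal N(y_t)\|$ is negligible.

By (13), each step of line 2 adds a negligible error to a contraction. So $V_1$ and $V_2$ differ negligibly, in Frobenius norm, from $\hat J\hat a\Gamma_t$ and $\hat J\hat b^T\Gamma_t$. Applying (F4) to each entry gives
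$$\|Z_1-\hat b\hat a\hat J\|_F+\|Z_2-\hat J\hat b^T\hat b\hat J\|_F\le(m^{-1/2}+\eta)R^{O(1)}.$$
Choose $m=R^{O(1)}$ large, and then $C_1$ large. The step from $y_t$ to $y_{t+1}$ is then a gradient step with error at most $\zeta$, so $y_{t+1}\in\mathcal S$.

Moreover $\|Z_1\|_F\le\rho$ and $\|Z_2\|_F\le R^{O(1)}$. By (14) and $\|\Theta\|\le q$,
$$\|\hat u_t-u_t\|\le10q^2\rho,\qquad|\hat u_t-u_t|\le\tilde O(q^2\eta)(\|Z_1\|_F+\|Z_2\|_F).$$
The last bound is negligible. Its size depends only on the Euclidean bound in (17), so it does not grow with $t$. Finally,
$$v_{t+1}-y_{t+1}=(1-s_1)(v_t-y_t)+s(\hat u_t-u_t),\qquad s\le s_1\le1,$$
which closes the induction.

For small $\gamma$ we have $m^2\le n/q$, $t_*m\le\sqrt n$ and $\eta\ge n^{-1/10}$. The two batches then cost $n^{2+o(1)}$ by (F1). ∎

### 5.4 The Total Cost

**Proof of Theorem 2.1:**
With $\eta=\kappa^{-C_1}$, the rank in Lemma 5.3 is $r=n^{1/2+(1+2C_1)\gamma+o(1)}$. Put $C_2=2(1+2C_1)^2$. By (F1) and Lemma 5.5, a $\kappa$-step costs $n^{2+C_2\gamma^2+o(1)}$ operations. By Lemma 5.1, a $K$-step costs $n^{9/4+C_2\gamma^2+o(1)}$ operations and succeeds with high probability.

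A run of line 3 in Figure 1 that exceeds its budget, or attempts an undefined operation, is abandoned and repeated. By Lemma 4.2, the output is always correct, and the expected number of $K$-steps is $\tilde O(n^{1/4-\gamma/2})\ln(2+\|Q\|_F/\epsilon)$. The expected total is therefore
$$n^{5/2-\gamma/2+C_2\gamma^2+o(1)}\ln(2+\|Q\|_F/\epsilon).$$
The saving is linear in $\gamma$, while the loss is quadratic. Fix $\gamma\le1/(4C_2)$ small enough for the preceding lemmas, and take $\delta=\gamma/5$. ∎

## 6 Conclusions

The bound of Kamath and Karmarkar can be computed by a randomized algorithm in an expected $O(n^{5/2-\delta}L)$ operations of exact real arithmetic. Our estimates lose large powers of $\kappa$, so $\delta$ is small, and the method is not intended for practical use. It remains open whether $n^{\omega+o(1)}L$ operations suffice, and whether an exponent below $5/2$ can be reached deterministically or in the bit model.
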